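# Optimal Lipschitz constants for gradients of merit functions comparable to the natural residual

Claude

*Autonomous unpublished manuscript*

In this article, we determine how small the Lipschitz constant of the gradient of a merit function can be when the function lies between the squared natural residual and $\rho$ times it, where $\rho>1$. For the second-order cone, and for every other symmetric cone, the minimum is $\max\{3,\rho/(\rho-1)\}$, and a new one-parametric class attains it. Over all closed convex cones the supremum of the optimal constants is $\max\{3,2\rho/(\rho-1)\}$. It is approached by self-dual polyhedral cones converging to a second-order cone. On a symmetric cone, every optimal function has a spurious stationary point for some monotone problem, whereas every larger constant can be achieved without such points for all differentiable monotone problems.

**Keywords:** second-order cone; symmetric cone; merit function; natural residual; Lipschitz continuity

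**AMS Subject Classifications:** 26B35; 90C33; 17C20; 65K05

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $K^*$, and put
$$\mathcal C:=\{(x,y)\mid x\in K,\ y\in K^*,\ \langle x,y\rangle=0\}.$$
Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for $\zeta$ with $(\zeta,F(\zeta))\in\mathcal C$. A *merit function* is a non-negative function $\psi$ with zero set $\mathcal C$. It converts the problem into the minimization of
$$f(\zeta):=\psi(\zeta,F(\zeta)).\tag{1}$$
A stationary point of $f$ that is not a solution is called *spurious*. Our main example is the second-order cone (SOC) $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid\|x_2\|\le x_1\}$. Like the orthant and the semidefinite cone, it is *symmetric*, that is, self-dual and homogeneous.

The usual measure of the violation of complementarity is the squared natural residual
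$$\psi_{\rm NR}(x,y):=\|x-(x-y)_+\|^2,$$
where $(\cdot)_+$ is the projection onto $K$. Since $\psi_{\rm NR}$ is not differentiable, algorithms work with smooth substitutes. On a symmetric cone with Jordan product $\circ$, the best known are the class
$$\psi_\tau(x,y):=\tfrac12\big\|[(x-y)^2+\tau(x\circ y)]^{1/2}-x-y\big\|^2,\qquad\tau\in(0,4),$$
which goes back to [9] and contains the Fischer–Burmeister (FB) merit function at $\tau=2$, and the implicit Lagrangian [10,13]
$$\psi_{\rm MS}(x,y):=\langle x,y\rangle+\frac1{2\beta}\Big(\|(x-\beta y)_+\|^2-\|x\|^2+\|(y-\beta x)_+\|^2-\|y\|^2\Big),\qquad\beta>1.$$

Two kinds of estimates have been studied for these functions. The first are two-sided comparisons with $\psi_{\rm NR}$, which transfer error bounds; see [2,12,16]. The second concern the Lipschitz continuity of the gradient. For the SOC, this was proved for the FB function in [5], and for $\psi_\tau$ by Chen and Pan [3] with a constant $O(1+\tau^{-1})$. Symmetric cones are treated in [14]. The estimate of [3] deteriorates as $\tau\to0$, which is exactly when $\psi_\tau$ approaches $2\psi_{\rm NR}$. This raises a question: *how much smoothness must be given up in order to stay close to the natural residual, and does $\psi_\tau$ give up more than necessary?*

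For $\rho>1$, call a differentiable function $\psi$ *$\rho$-admissible* if
$$\psi_{\rm NR}\le\psi\le\rho\,\psi_{\rm NR}\quad\text{on }\mathbb R^n\times\mathbb R^n.$$
The first inequality fixes the scale of $\psi$, without which Lipschitz constants cannot be compared. Define
$$\Lambda(K,\rho):=\inf\{\operatorname{Lip}(\nabla\psi)\mid\psi\text{ is $\rho$-admissible}\},\qquad \ell_\nu(\rho):=\max\Big\{3,\frac{\nu\rho}{\rho-1}\Big\}\quad(\nu=1,2).$$

In this article, we prove that $\Lambda(K,\rho)=\ell_1(\rho)$ for every symmetric cone, and we construct a minimizer (Theorem 3.1). In particular, the constant $3$ is attained for $\rho\ge3/2$. By comparison, admissible multiples of $\psi_{\rm MS}$, of $\psi_\tau$ and of the FB function have constants at least $3+2\sqrt2$, $8$ and $17+12\sqrt2$, respectively (Corollary 3.1). Self-duality is not enough for this result: along a sequence of self-dual polyhedral cones tending to $\mathcal K^3$, the optimal constant tends to $\ell_2(\rho)$, which is the supremum over all closed convex cones (Theorem 3.2). Finally, $\psi_\tau$ is valued because it creates no spurious stationary points for monotone problems [4]. On symmetric cones, we show that this property can be had with every constant above $\ell_1(\rho)$, but not with $\ell_1(\rho)$ itself (Theorem 3.3).

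The closest optimality result known to us is due to Samakhoana and Grimmer [15], who build on [1] and find the optimal smoothings of sublinear functions under an additive error. Here the function is in general neither convex nor concave, and the error is multiplicative. Our construction combines an expression of the implicit Lagrangian type with a quadratic regularization in the spirit of Lasry and Lions [11]. Its sharp analysis on symmetric cones uses Heinävaara's tracial joint spectral measure [7], and his idea of reducing inequalities for two matrices to scalar ones.

Throughout, $n\ge1$, the norms on $\mathbb R^n$ and $\mathbb R^n\times\mathbb R^n$ are Euclidean, and $\operatorname{Lip}$ denotes the least global Lipschitz constant with respect to $(x,y)$. We always write
$$a:=\frac{x+y}2,\qquad d:=\frac{x-y}2,$$
and regard functions of $(x,y)$ also as functions of $(a,d)$. Thus
$$\|(x,y)\|^2=2\big(\|a\|^2+\|d\|^2\big),\qquad 4\langle\nabla_x\psi,\nabla_y\psi\rangle=\|\nabla_a\psi\|^2-\|\nabla_d\psi\|^2.\tag{2}$$

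## 2. Preliminaries

For $w\in\mathbb R^n$, let $w_-$ be the projection of $-w$ onto $K^*$, and set $|w|:=w_++w_-$. For real numbers and Hermitian matrices, these symbols have their usual meaning. We first collect some standard facts.

**Property 2.1** *Let $K$ be a closed convex cone.*

(a) *We have $w=w_+-w_-$ and $\langle w_+,w_-\rangle=0$. The functions $\|w_+\|^2$ and $\|w_-\|^2$ are convex, with gradients $2w_+$ and $-2w_-$.*

(b) *The map $w\mapsto|w|$ is non-expansive and preserves the norm. The function $Q(w):=\|w_+\|^2-\|w_-\|^2$ has gradient $2|w|$.*

(c) *We have $\psi_{\rm NR}=\|a-|d|\|^2$, and this vanishes exactly on $\mathcal C$.*

(d) *If $K$ is not a subspace, there is a unit vector $e\in K\cap K^*$. Any such vector satisfies $|te|=|t|e$ for $t\in\mathbb R$.*

Parts (a)–(c) follow from Moreau's decomposition and the firm non-expansiveness of projections. For the existence of $e$, suppose that $K\cap K^*=\{0\}$, so that $K+K^*=\mathbb R^n$. Given $k\in K$, write $-k=k_1+k_2$ with $k_1\in K$ and $k_2\in K^*$. Then $\|k_2\|^2=-\langle k+k_1,k_2\rangle\le0$. Hence $-k\in K$, and $K$ is a subspace.

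**Property 2.2** *A real function $\psi$ on a Euclidean space is differentiable with $L$-Lipschitz gradient if and only if both functions $\frac L2\|\cdot\|^2\pm\psi$ are convex. In that case*
$$|\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle|\le\tfrac L2\|q-p\|^2.\tag{3}$$
*If also $\psi\ge0$, then $\|\nabla\psi\|^2\le2L\psi$.*

The next lemma is Heinävaara's theorem for the function $t\mapsto t_+^2$, with his measure multiplied by $6$. Lemma 2.2 carries it over to symmetric cones, and Lemma 2.3 derives the inequality behind our main result.

**Lemma 2.1** [7, Theorem 1.4 of the arXiv version] *For Hermitian matrices $A,B$ of the same size, there is a positive measure $\mu$ on $\mathbb R^2$ such that*
$$\operatorname{tr}\,(sA+tB)_+^2=\int(s\xi+t\eta)_+^2\,d\mu(\xi,\eta)\qquad\text{for all }s,t\in\mathbb R.$$

**Lemma 2.2** *Let $K$ be symmetric and $h,d\in\mathbb R^n$. Then there is a positive measure $\mu$ on $\mathbb R^2$ such that*
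$$\|(sh+td)_\pm\|^2=\int(s\xi+t\eta)_\pm^2\,d\mu(\xi,\eta)\qquad\text{for all }s,t\in\mathbb R.\tag{4}$$

*Proof* Here $w_-=(-w)_+$. By Lemma 2.1, it is enough to find a linear map $\pi$ from a subspace containing $h,d$ into Hermitian matrices such that $\|w_+\|^2=\operatorname{tr}\pi(w)_+^2$.

For the SOC, after a rotation fixing the first axis, or after appending zeros, we may assume that $n=3$. Then we can take
$$\pi(w)=\frac1{\sqrt2}\begin{bmatrix}w_1+w_2&w_3\\w_3&w_1-w_2\end{bmatrix},$$
which is an isometry mapping $\mathcal K^3$ onto the real semidefinite cone of order two.

In general, $K$ is the cone of squares of a Euclidean Jordan algebra for which the given inner product is associative [6, Chapter III]. Let $W$ be the subalgebra generated by $h$, $d$ and the unit. For $w\in W$, the elements $w_\pm$ are squares in $W$ with zero product. By the Shirshov–Cohn theorem [8], a unital Jordan algebra with two generators is special. Thus $W$ is an orthogonal sum of simple ideals $W_j$, none of which is exceptional.

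By the classification [6, Chapter V], each $W_j$ has an injective Jordan homomorphism $\pi_j$ into complex Hermitian matrices. It preserves squares and zero products, so $\pi_j(w_+)=\pi_j(w)_+$. Associative inner products on a simple algebra are proportional [6, Proposition III.4.1]. Hence $\langle u,v\rangle=c_j^2\operatorname{tr}(\pi_j(u)\pi_j(v))$ on $W_j$ for some $c_j>0$. The block-diagonal map $\pi=\bigoplus_jc_j\pi_j$ has the required property. $\square$

**Lemma 2.3** *For $h,d\in\mathbb R^n$, let*
$$E(h,d):=\|(d+h)_+\|^2+\|(d-h)_-\|^2-\|h+|d|\|^2.$$

(a) *For every closed convex cone, $|E(h,d)|\le\|h\|^2$.*

(b) *For every symmetric cone, $-\|h_-\|^2\le E(h,d)\le\|h_+\|^2$.*

*Proof* (a) Since $2\|w_\pm\|^2=\|w\|^2\pm Q(w)$, Property 2.1(b) gives
$$E(h,d)=\tfrac12\big[Q(d+h)-Q(d-h)\big]-2\langle h,|d|\rangle=\int_{-1}^1\langle h,|d+th|-|d|\rangle\,dt.$$
The integrand is at most $|t|\,\|h\|^2$ in absolute value.

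(b) Take $\mu$ from Lemma 2.2. By (4),
$$\|h\|^2=\int\xi^2d\mu,\qquad\|d\|^2=\int\eta^2d\mu,\qquad Q(d+sh)=\int(\eta+s\xi)|\eta+s\xi|\,d\mu.$$
Differentiating the last identity at $s=0$, by dominated convergence, gives $\langle h,|d|\rangle=\int\xi|\eta|\,d\mu$. Therefore
$$\begin{aligned}E(h,d)&=\int\big[(\xi+|\eta|)_+^2+(\xi-|\eta|)_+^2-(\xi+|\eta|)^2\big]d\mu\\&=\int\big[(\xi-|\eta|)_+^2-(\xi+|\eta|)_-^2\big]d\mu.\end{aligned}$$
The last integrand lies between $-\xi_-^2$ and $\xi_+^2$. Another use of (4) finishes the proof. $\square$

## 3. Main results

We begin with a lower bound and its equality case.

**Lemma 3.1** *Let $K$ be a closed convex cone that is not a subspace, and let $\psi$ be $\rho$-admissible with $L:=\operatorname{Lip}(\nabla\psi)<\infty$.*

(a) *We have $L\ge\ell_1(\rho)$.*

(b) *If $K$ is symmetric and $L=\ell_1(\rho)$, there is a point at which $\psi>0$ and $\nabla_x\psi=0$.*

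*Proof* (a) Take $e$ as in Property 2.1(d), and let $p_t$ be the point $(x,y)=((1+t)e,(1-t)e)$. For $t\in[0,1]$, we have $\psi_{\rm NR}(p_{\pm t})=(1-t)^2$. Also, $p_{\pm t}$ is at distance $1-t$ from a point of $\mathcal C$, where $\psi$ and $\nabla\psi$ vanish. Admissibility and (3) therefore give
$$\psi(p_{\pm t})\le\gamma(1-t)^2,\qquad\gamma:=\min\{\rho,L/2\}.$$
Since $\|p_{\pm t}-p_0\|^2=2t^2$, applying (3) at $p_0$ yields
$$1\le\psi(p_0)\le\tfrac12\big[\psi(p_t)+\psi(p_{-t})\big]+Lt^2\le\gamma(1-t)^2+Lt^2.\tag{5}$$
In particular, $L>0$. The choice $t=\gamma/(\gamma+L)$ gives $1/\gamma+1/L\le1$. This means that $1/\rho+1/L\le1$ and $3/L\le1$, which is (a).

(b) Choose $e\in\operatorname{int}K$. If $L=\ell_1(\rho)$, then $1/\gamma+1/L=1$, and equality holds throughout (5) for the above $t\in(0,1)$. With $y=(1-t)e$, we get $\psi(p_t)=\gamma\|y\|^2>0$.

For $x$ near $(1+t)e$, both $x$ and $x-y$ belong to $K$. Hence $(x,0)\in\mathcal C$ and $\psi_{\rm NR}(x,y)=\|y\|^2$, so that $\psi(x,y)\le\gamma\|y\|^2$. Thus $(1+t)e$ is a local maximizer of $\psi(\cdot,y)$, and $\nabla_x\psi(p_t)=0$. $\square$

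The proof of $L\ge3$ uses only that $\psi$ is a merit function with $\psi\ge\psi_{\rm NR}$.

We now introduce the new merit functions. For $L\ge3$ and $\nu\in\{1,2\}$, let
$$k(\lambda):=\Big(1-\frac2L\Big)\|\lambda_+\|^2+\Big(1-\frac\nu L\Big)\|\lambda_-\|^2.$$
With the abbreviation $h:=\lambda/L$, define
$$\begin{aligned}J(\lambda;a,d)&:=2\langle\lambda,a\rangle-k(\lambda)+L\big[\|d\|^2-\|(d+h)_+\|^2-\|(d-h)_-\|^2\big],\\ \Psi_{L,\nu}(x,y)&:=\max_{\lambda\in\mathbb R^n}J(\lambda;a,d).\end{aligned}\tag{6}$$
We shall use $\nu=1$ for symmetric cones and $\nu=2$ for arbitrary ones.

The function $J$ is strongly concave in $\lambda$. Setting its gradient to zero shows that the unique maximizer solves
$$\lambda=a+h_+-(\nu-1)h_--\tfrac12\big(|d+h|+|d-h|\big).$$
The right-hand side is a contraction in $\lambda$ with factor at most $2/L\le2/3$. So, although (6) is not a closed formula, it can be evaluated by a linearly convergent iteration. Each step takes at most three projections, which is $O(n)$ operations for the SOC.

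**Lemma 3.2** *For any closed convex cone, $L\ge3$ and $\nu\in\{1,2\}$, the function $\Psi=\Psi_{L,\nu}$ is differentiable and $\operatorname{Lip}(\nabla\Psi)\le L$. Moreover,*
$$\|\nabla_d\Psi\|\le\|\nabla_a\Psi\|\ \text{ everywhere},\qquad\nabla_a\Psi\ne0\ \text{ wherever }\Psi>0.\tag{7}$$

*Proof* Since $2\|d\|^2=\|d+h\|^2+\|d-h\|^2-2\|h\|^2$, we have
$$J+L\|d\|^2=2\langle\lambda,a\rangle-k(\lambda)+L\big[\|(d+h)_-\|^2+\|(d-h)_+\|^2-2\|h\|^2\big].$$
For fixed $\lambda$, this is convex in $(a,d)$. Maximizing over $\lambda$ shows that $\Psi+L\|d\|^2$ is convex, and hence so is $L(\|a\|^2+\|d\|^2)+\Psi$. On the other hand,
$$\begin{aligned}L(\|a\|^2+\|d\|^2)-J={}&L\|a-h\|^2+L\|(d+h)_+\|^2+L\|(d-h)_-\|^2\\&+\Big(1-\frac3L\Big)\|\lambda_+\|^2+\Big(1-\frac{\nu+1}L\Big)\|\lambda_-\|^2.\end{aligned}$$
As $L\ge3$, this is jointly convex in $(\lambda,a,d)$. Minimizing over $\lambda$ shows that $L(\|a\|^2+\|d\|^2)-\Psi$ is convex. The first assertion follows from (2) and Property 2.2.

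Let $\lambda$ be the maximizer at a given point. Then $\Psi-J(\lambda;\cdot,\cdot)$ is non-negative and vanishes at that point, so the two gradients agree there:
$$\nabla_a\Psi=2\lambda,\qquad\nabla_d\Psi=L\big(|d-h|-|d+h|\big).$$
By Property 2.1(b), $\|\nabla_d\Psi\|\le2L\|h\|=\|\nabla_a\Psi\|$. If $\nabla_a\Psi=0$, then $\lambda=0$ and $\Psi=J(0;a,d)=0$. $\square$

**Lemma 3.3** *Let $L\ge3$. Suppose that $\nu=2$ and $K$ is any closed convex cone, or that $\nu=1$ and $K$ is symmetric. Then*
$$\psi_{\rm NR}\le\Psi_{L,\nu}\le\frac L{L-\nu}\,\psi_{\rm NR}.$$
*In particular, $\Psi_{L,\nu}$ is $\rho$-admissible for $L=\ell_\nu(\rho)$.*

*Proof* By the definition of $E$,
$$J=2\langle\lambda,a-|d|\rangle-S,\qquad S:=k(\lambda)+\frac{\|\lambda\|^2}L+L\,E(\lambda/L,d).$$
If $\nu=2$, then $S=(1-1/L)\|\lambda\|^2+LE$, and $|LE|\le\|\lambda\|^2/L$ by Lemma 2.3(a). If $\nu=1$ and $K$ is symmetric, then by Lemma 2.3(b),
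$$S=\Big(1-\frac1L\Big)\|\lambda_+\|^2+\|\lambda_-\|^2+LE,\qquad-\frac{\|\lambda_-\|^2}L\le LE\le\frac{\|\lambda_+\|^2}L.$$
In both cases,
$$\Big(1-\frac\nu L\Big)\|\lambda\|^2\le S\le\|\lambda\|^2.$$
The bounds now follow from Property 2.1(c) and the identity $\max_\lambda\{2\langle\lambda,r\rangle-c\|\lambda\|^2\}=\|r\|^2/c$ for $c>0$. Finally, $L/(L-\nu)\le\rho$ is equivalent to $L\ge\nu\rho/(\rho-1)$. $\square$

**Theorem 3.1** *Let $K$ be a symmetric cone, for instance an SOC or a product of SOCs, and let $\rho>1$. Then*
$$\Lambda(K,\rho)=\max\Big\{3,\frac\rho{\rho-1}\Big\}.$$
*The infimum is attained by $\Psi_{L,1}$ with $L=\ell_1(\rho)$.*

*Proof* The lower bound is Lemma 3.1(a). By Lemmas 3.2 and 3.3, $\Psi_{L,1}$ attains it. $\square$

We next turn to general cones. For odd $m\ge3$, put $\theta:=\pi/m$, $\kappa:=\sqrt{\cos\theta}$ and $b(\omega):=(\cos\omega,\sin\omega)$. Let $P_m\subset\mathbb R^3$ be the cone generated by the vectors $(\kappa,b(i\theta))$ with $i$ even. Its cross-sections are regular $m$-gons, and $P_m\to\mathcal K^3$ as $m\to\infty$. The inner product
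$$\big\langle(\kappa,b(i\theta)),(\kappa,-b(j\theta))\big\rangle=\cos\theta-\cos((i-j)\theta)\tag{8}$$
is non-negative when $i-j$ is odd, and is zero when $i-j=\pm1$. Hence the vectors $(\kappa,-b(j\theta))$ with $j$ odd are the inner facet normals of $P_m$. Since $-b(j\theta)=b((j+m)\theta)$, the cone $P_m$ is self-dual.

**Theorem 3.2** *Let $\rho>1$. Every closed convex cone $K$ satisfies $\Lambda(K,\rho)\le\ell_2(\rho)$. This bound cannot be improved, because*
$$\lim_{m\to\infty,\ m\text{ odd}}\Lambda(P_m,\rho)=\max\Big\{3,\frac{2\rho}{\rho-1}\Big\}.$$

*Proof* The upper bound follows from Lemmas 3.2 and 3.3 with $\nu=2$, and $\Lambda(P_m,\rho)\ge3$ by Lemma 3.1. It remains to prove that the lower limit is at least $2\rho/(\rho-1)$. Let $\psi$ be $\rho$-admissible for $P_m$, with $L$-Lipschitz gradient. Set
$$s:=\sin\tfrac\theta2,\qquad c:=\cos\tfrac\theta2,\qquad\omega_i:=(i+\tfrac12)\theta,\qquad r:=\frac{\rho+1}{\rho-1},$$
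with indices taken modulo $2m$.

Of the indices $i$ and $i+1$, the even one gives a generator $x$ and the odd one a facet normal $y$. By (8), they form a point $q_i\in\mathcal C$, with coordinates
$$d=(0,c\,b(\omega_i)),\qquad a=|d|=\big(\kappa,-(-1)^is\,b'(\omega_i)\big).$$
Let $z_i$ be the point $(x,y)$ with the same $d$ and with $a=(\kappa,rs\,b'(\omega_i))$. Then $\psi_{\rm NR}(z_i)=s^2(r+(-1)^i)^2$. Admissibility gives
$$\Sigma:=2\sum_{i=0}^{2m-1}(-1)^i\psi(z_i)\ge2ms^2\big[(r+1)^2-\rho(r-1)^2\big]=\frac{8ms^2\rho}{\rho-1}.\tag{9}$$

The points $z_i$ form a regular $2m$-gon in $\mathbb R^6$ with circumradius $R=\sqrt{2(c^2+r^2s^2)}$. Writing $\Delta_i:=z_{i+1}-z_i$ and $g_i:=\nabla\psi(z_i)$, we have
$$\|\Delta_i\|=2Rs,\qquad\|\Delta_i-\Delta_{i-1}\|=4Rs^2,\qquad\|g_i\|\le L\|z_i-q_i\|\le\sqrt2L(r+1)s.$$
Applying (3) from $z_i$ and from $z_{i+1}$ to their midpoint gives
$$\big|\psi(z_i)-\psi(z_{i+1})+\tfrac12\langle g_i+g_{i+1},\Delta_i\rangle\big|\le\tfrac L4\|\Delta_i\|^2.$$
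We sum the expressions inside the absolute values with signs $(-1)^i$ and obtain
$$\Sigma\le\frac L4\sum_i\|\Delta_i\|^2-\frac12\sum_i(-1)^i\langle g_i,\Delta_i-\Delta_{i-1}\rangle\le2mLs^2\big[R^2+2\sqrt2(r+1)Rs\big].$$
Comparison with (9) yields
$$L\ge\frac{4\rho}{(\rho-1)\big[R^2+2\sqrt2(r+1)Rs\big]}.$$
As $m\to\infty$, we have $s\to0$ and $R^2\to2$, which proves the claim. $\square$

Thus, for $\rho\le3/2$, the optimal constants of the cones $P_m$ tend to exactly twice the optimal constant of their limit $\mathcal K^3$. It also follows that Lemma 2.3(b) fails for some self-dual cones.

We now consider stationary points. The relevant condition is
$$\langle\nabla_x\psi,\nabla_y\psi\rangle>0\quad\text{wherever }\psi>0.\tag{10}$$
By (2) and (7), the functions $\Psi_{L,\nu}$ satisfy the non-strict inequality. The following lemma makes it strict at an arbitrarily small cost.

**Lemma 3.4** *Let $\Psi\ge0$ have $L$-Lipschitz gradient and satisfy (7). Then there is a constant $C$ such that, for every sufficiently small $\delta>0$, some differentiable function $\hat\psi$ satisfies (10) and*
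$$(1+\delta\sqrt L)^{-2}\Psi\le\hat\psi\le(1-\delta\sqrt L)^{-2}\Psi,\qquad\operatorname{Lip}(\nabla\hat\psi)\le L+C\delta.\tag{11}$$

*Proof* We work in the variable $p=(a,d)$, in which $\nabla\Psi$ is $2L$-Lipschitz. By Property 2.2, $N:=\sqrt\Psi$ is $\sqrt L$-Lipschitz. The constants in $O(\cdot)$ below do not depend on $p$ or $\delta$.

For $\sigma\ge0$, let
$$g(\sigma,d):=\frac{\sigma d}r,\qquad r:=\sqrt{\sigma^2+\|d\|^2},$$
with $g(0,0):=0$. Then $\|g\|\le\sigma$. For $\sigma>0$, the partial derivatives are
$$g_\sigma=\frac{\|d\|^2d}{r^3},\qquad g_d=\frac\sigma r\Big(I-\frac{dd^{\rm T}}{r^2}\Big).$$
Thus $\|g_\sigma\|\le1$, and $g_d$ is symmetric with eigenvalues in $(0,1]$. By homogeneity, the second derivatives of $g$ are $O(1/r)$, and hence $O(1/\sigma)$.

Let $\delta<1$ and $\delta\sqrt L\le1/2$. By the contraction principle, the equation
$$\sigma=N\big(a,\,d-\delta g(\sigma,d)\big)$$
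has a unique solution $\sigma=\sigma(p)\ge0$, and $\sigma(\cdot)$ is Lipschitz with constant $O(1)$. Define
$$T(p):=\big(a,\,d-\delta g(\sigma(p),d)\big),\qquad\hat\psi(p):=\sigma(p)^2=\Psi(T(p)).$$
The map $T$ is Lipschitz with constant $1+O(\delta)$. Also $|\sigma-N(p)|\le\delta\sqrt L\,\sigma$, which gives the first part of (11).

On the open set $U:=\{\Psi>0\}=\{\sigma>0\}$, the implicit function theorem shows that $\sigma$ is continuously differentiable. Put $(u,v):=(\nabla\Psi)(T(p))$, so that $\|(u,v)\|\le2\sqrt L\,\sigma$. Differentiating $\sigma^2=\Psi(T(p))$ gives
$$\nabla\hat\psi=\chi\,\big(u,\ (I-\delta g_d)v\big),\qquad\chi:=\Big(1+\frac{\delta\langle v,g_\sigma\rangle}{2\sigma}\Big)^{-1}=1+O(\delta).\tag{12}$$
Since $\Psi(T(p))>0$, condition (7) gives $\|v\|\le\|u\|$ and $u\ne0$. As $\|I-\delta g_d\|<1$, we obtain $\|\nabla_d\hat\psi\|<\|\nabla_a\hat\psi\|$ on $U$. By (2), this is (10).

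It remains to estimate the Lipschitz constant. At $p\in U$, the functions $v/\sigma$, $g_\sigma$ and $g_d$ of $p$ have local Lipschitz moduli $O(1/\sigma)$. Hence the matrix $\chi\operatorname{diag}(I,I-\delta g_d)$ has norm $1+O(\delta)$ and local modulus $O(\delta/\sigma)$. By (12), the local modulus of $\nabla\hat\psi$ on $U$ is at most
$$(1+O(\delta))^2\,2L+O(\delta/\sigma)\,O(\sigma)=2L+O(\delta).$$
Outside $U$, the first part of (11) shows that $\nabla\hat\psi$ exists and is zero. The gradient is continuous everywhere, since $\|\nabla\hat\psi\|=O(\sigma)$. If a segment meets the complement of $U$, we cut it at its first and last points in that closed set, where the gradient vanishes. Therefore the local bound holds globally. Returning to the variables $(x,y)$ gives the second part of (11). $\square$

**Theorem 3.3** *Let $K$ be a symmetric cone and $\rho>1$.*

(a) *If $\psi$ is $\rho$-admissible and $\operatorname{Lip}(\nabla\psi)=\ell_1(\rho)$, then the function (1) has a spurious stationary point for some constant, hence monotone, mapping $F$.*

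(b) *For every $L>\ell_1(\rho)$, there is a $\rho$-admissible $\psi$ with $\operatorname{Lip}(\nabla\psi)\le L$ such that the function (1) has no spurious stationary point for any differentiable monotone $F$.*

*Proof* (a) Let $(\bar x,\bar y)$ be the point given by Lemma 3.1(b), and take $F\equiv\bar y$. Then $\nabla f(\bar x)=0$ and $f(\bar x)>0$.

(b) Choose $\rho'\in(1,\rho)$ with $L':=\ell_1(\rho')<L$. Apply Lemma 3.4 to $\Psi_{L',1}$, and let $\psi:=(1+\delta\sqrt{L'})^2\hat\psi$. For small $\delta$, this function is $\rho$-admissible, has $L$-Lipschitz gradient and satisfies (10). At a stationary point of (1), we have $\nabla_x\psi=-F'(\zeta)^{\rm T}\nabla_y\psi$. Monotonicity then gives $\langle\nabla_x\psi,\nabla_y\psi\rangle\le0$, so $\psi=0$ there by (10). $\square$

Finally, we measure how far the known merit functions are from the optimum.

**Corollary 3.1** *Let $K$ be a symmetric cone, $\rho>1$ and $c>0$.*

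(a) *If $c\psi_\tau$ is $\rho$-admissible, then $\operatorname{Lip}(c\nabla\psi_\tau)\ge\max\{8,4\rho/(\rho-1)\}$. For $\tau=2$, the constant is also at least $17+12\sqrt2$.*

(b) *If $c\psi_{\rm MS}$ is $\rho$-admissible, then $\operatorname{Lip}(c\nabla\psi_{\rm MS})\ge\max\{3+2\sqrt2,\,2\rho/(\rho-1)\}$.*

*In particular, neither class attains or approaches $\Lambda(K,\rho)$.*

*Proof* Restricting $x$ and $y$ to multiples of the unit element reduces both claims to $n=1$. Let $L$ be the Lipschitz constant in question.

(a) With $\alpha:=\sqrt\tau/2\in(0,1)$, we have
$$\psi_\tau=2\Big(\sqrt{\alpha^2a^2+(1-\alpha^2)d^2}-a\Big)^2.$$
Admissibility at $(a,d)=(\pm1,0)$ gives $2c(1-\alpha)^2\ge1$ and $\rho\ge(1+\alpha)^2/(1-\alpha)^2$. At $(-1,0)$, the second derivatives of $\psi_\tau$ in $a$ and in $d$ are $4(1+\alpha)^2$ and $4(1+\alpha)^2(1-\alpha)/\alpha$. Both are at most $2L/c$. Hence
$$L\ge\frac{(1+\alpha)^2}{(1-\alpha)^2},\qquad L\ge\frac{(1+\alpha)^2}{\alpha(1-\alpha)}=8+\frac{(1-3\alpha)^2}{\alpha(1-\alpha)}.$$
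The first bound equals $17+12\sqrt2$ for $\tau=2$. The second is at least $8$. It also exceeds $4\rho/(\rho-1)$, because $\rho/(\rho-1)\le(1+\alpha)^2/(4\alpha)$.

(b) At $(x,y)=(1,1)$ and $(-1,-1)$, the values of $\psi_{\rm MS}$ are $1-1/\beta$ and $\beta-1$. Hence $c\ge\beta/(\beta-1)$ and $\rho\ge\beta$. Near $(-1,-1)$, we have $\psi_{\rm MS}=\frac\beta2(x^2+y^2)-xy$, whose Hessian has the eigenvalue $\beta+1$. Therefore
$$L\ge\frac{\beta(\beta+1)}{\beta-1}=3+(\beta-1)+\frac2{\beta-1}\ge3+2\sqrt2,$$
and also $L\ge2\beta/(\beta-1)\ge2\rho/(\rho-1)$. The last assertion follows from Theorem 3.1. $\square$
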